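# Revisiting Sign Rounding: Asymptotically Lossless One-Bit Hidden Layers in Wide Networks without Quantization-Aware Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-aware training exists because rounding a trained network can destroy it. We show that, for wide networks of fixed depth in the feature-learning scaling, a change of initialization removes this difficulty. We give an explicit law for the initial hidden weights with the following property. After ordinary full-precision training by SGD or Adam, replacing every hidden matrix by its sign changes the output by a vanishing amount, uniformly over datasets and inputs. This requires a bounded Lipschitz activation, a Lipschitz loss, and a sum of stepsizes below a small power of the width. The input and output layers are not rounded. For smooth networks trained by a fixed number of SGD steps, we also determine what rounding does under the usual initializations. With Gaussian initialization, it is asymptotically equivalent to shrinking the trained weights by $\sqrt{2/\pi}$ and adding independent Gaussian noise.

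## Contributions

- We prove that the sign function acts almost linearly on bounded updates of low complexity, even when they depend on the initial weights (Theorem 1).
- We obtain asymptotically lossless one-bit rounding of hidden layers, without calibration data or retraining, under the conditions above (Theorem 2). The guarantee transfers to `ASkewSGD` when its annealing steps are short (Corollary 1).
- For smooth SGD runs of fixed length, we identify the effect of rounding and characterize the lossless initializations within a natural class (Theorem 3, Corollary 2). If the activation is also bounded, `BinaryConnect` has the same wide limit as full-precision SGD (Theorem 4).

## 1 Background

Training a binary network means minimizing a loss $\ell(\mathbf w)$ over $\mathbf w\in\{\pm1\}^d$. Wong [1] asks for an algorithm that provably reaches quantized weights near a good continuous solution and with similar performance. The analyses of `ASkewSGD` in [1, 2] concern stationary points of a relaxed problem, so they do not compare the two performances.

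The experiments in [1] contain a puzzle. An MNIST network trained with no regard for quantization keeps an accuracy of up to 94.94% after one-bit rounding. On the two-moons task the same procedure falls to 49.85%. This suggests studying rounding itself.

**Goal.** Determine what the sign function does to a trained wide network, and find conditions under which the nearest binary weights compute the same function.

## 2 Existing Works

### 2.1 Quantization-Aware Training

`BinaryConnect` [3], in the form stated in [1], uses the update
$$\mathbf w^{(k+1)}=\mathbf w^{(k)}-\gamma_k\widehat\nabla\ell(\operatorname{sign}\mathbf w^{(k)}),\qquad \operatorname{sign}0=1 .$$
Li et al. [5] prove convergence up to an error floor determined by the grid. Zhang et al. [6] study a smooth surrogate of binary networks in the kernel regime. `ProxQuant` [4] uses a growing penalty instead.

`ASkewSGD` [2] imposes $\psi(w;\varepsilon)\ge0$ on each weight and decreases $\varepsilon$. In the variant of [1],
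$$\psi(w;\varepsilon)=\begin{cases}\varepsilon-(1-w^2)&|w|\le1,\\ \varepsilon-(|w|-1)&|w|>1.\end{cases}$$
A weight with stochastic derivative $\hat g$ moves by $\gamma_kv$. Here $v=-\hat g$ if $\psi>0$ or $-\hat g\psi'\ge-\alpha\psi$. Otherwise $v$ is $-\alpha\psi/\psi'$ clipped to $[-M_c,M_c]$, with $v=M_c$ at $w=0$. The parameters $\alpha$ and $M_c$ are positive.

### 2.2 Rounding after Training

The guarantees of [7, 8] use data to choose the rounding. For the plain sign function, Anderson and Berg [9] observe that a high-dimensional Gaussian vector has correlation $\sqrt{2/\pi}$ with its sign. Sakai and Ichikawa [11] show that most weights keep their initial signs during training.

The closest result is that of Akhtiamov, Ghane and Hassibi [10]. They prove that one-bit quantization of all layers but the last costs no generalization error in wide random features models. Their hidden weights are never trained. To our knowledge, no earlier theorem gives vanishing error for the plain sign of the trained hidden layers of a deep nonlinear network.

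### 2.3 Ideas That We Borrow

The scaling is that of Yang and Hu [12], extended to Adam in [13]. Linearizing a quantizer by a random offset is the classical idea of dithering; see [15] for uniform estimates in one-bit sensing. Entrywise functions of a random matrix plus an *independent* low-rank signal are linearized in [16]. Lemma 3 is Maurey's sampling argument [17]. Lemma 4 is a variant of the universality results in [14, 19], proved by leave-one-out and Lindeberg [18] arguments. We include its proof because we need dependent pairs of matrices.

## 3 The Train-Then-Sign Algorithm

Consider a network of width $n$ with $L$ hidden matrices $W=(W^1,\dots,W^L)$, each of size $n\times n$:
$$z^0=Ux,\qquad z^l=\frac{W^lh^{l-1}}{\sqrt n},\qquad h^l=\phi(z^l),\qquad f(x;W)=\frac{\langle a,h^L\rangle}{n}.$$
The outer layers $U$ and $a$ are suppressed in the notation. Backpropagation computes
$$\delta^L=\phi'(z^L)\circ a,\qquad \delta^{l-1}=\phi'(z^{l-1})\circ\frac{(W^l)^\top\delta^l}{\sqrt n}.$$
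Let $\chi$ be the derivative of the loss of one example with respect to $f$. Let $G^l$, $G^a$ and $G^U$ be the minibatch averages of $\chi\delta^l(h^{l-1})^\top$, $\chi h^L$ and $\chi\delta^0x^\top$. SGD with stepsize $\gamma_k=n\eta_k$ reads
$$W^l\leftarrow W^l-\frac{\eta_k}{\sqrt n}G^l,\qquad a\leftarrow a-\eta_kG^a,\qquad U\leftarrow U-\eta_kG^U. \tag{1}$$
Put $T=\sum_k\eta_k$. In this scaling the features and the output can change by order one when $T$ is of order one [12].

By Adam [22] we mean (1) with each entry of each $G$ replaced by $\hat m/(\sqrt{\hat v}+\epsilon_0)$. Here $\hat m$ and $\hat v$ are the bias-corrected moving averages of that entry and its square. We fix $\epsilon_0>0$ and decay rates with $\beta_1^2<\beta_2<1$, and allow at most $e^n$ steps. For both optimizers, either outer layer may be frozen.

**Definition 1 (Split Initialization).** *Let $\tau=n^{-1/4}$. With probability $\tau$ a weight is uniform on $[-\tau,\tau]$. Otherwise it is $\pm s$ with a fair sign, where $s=1+O(\tau)$ makes the variance one.*

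**Algorithm 1: Train-Then-Sign**

1. Draw all entries of $W_0^1,\dots,W_0^L$ independently from the split initialization.
2. Train in full precision by SGD or Adam.
3. Replace every $W^l$ by $\operatorname{sign}W^l$.

**Idea.** Almost all weights start next to $\pm1$, so rounding preserves the initial matrix. The remaining weights have density $1/2$ near zero. Hence $\mathbb E[\operatorname{sign}(w+t)-\operatorname{sign}w]=t$ for $|t|\le\tau$, and their sign changes record a small update without bias. The difficulty is that the update depends on these same weights.

## 4 Assumptions and Existing Estimates

Write $\|v\|_n=\|v\|_2/\sqrt n$, and let $\|M\|$ be the operator norm. The depth is fixed, $n$ is sufficiently large, and constants do not depend on $n$. We write $\xi_n=\tilde O(b_n)$ if $\mathbb P(|\xi_n|>b_n\log^cn)\to0$ for some $c$.

**Assumption 1.** *The initial hidden weights are i.i.d., symmetric, of variance one and uniformly sub-Gaussian. Their law may depend on $n$. It satisfies $\mathbb P(|w|\le t)\le Ct$ for all $t>0$. On $[-n^{-1/4},n^{-1/4}]$ it has a density $p$ with $|2p(t)-g|\le C|t|$, for a constant $g>0$.*

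We call $g$ the *gain* and $\rho=\mathbb E|w|$ the *correlation*.

| Initialization | $g$ | $\rho$ |
|---|---|---|
| Gaussian | $\sqrt{2/\pi}$ | $\sqrt{2/\pi}$ |
| Uniform | $1/\sqrt3$ | $\sqrt3/2$ |
| Split | $1$ | $1-O(\tau)$ |

**Assumption 2.** *The activation is 1-Lipschitz and $|\phi|\le A$, where $A\ge1$. Backpropagation uses values $|\phi'|\le1$ and $|\chi|\le1$. Initially $\|a\|_n\le1$.*

**Assumption 3.** *Training is by SGD. The number of steps, the $\eta_k$, the minibatches and the test input do not depend on $n$. The derivatives of $\phi$ of orders 1 to 5, and those of $\chi$ in $f$ of orders 1 to 4, are continuous and bounded. Initially, $a$ and the columns of $U$ are deterministic, with $\|\cdot\|_n\le C$ and $\|\cdot\|_\infty\le\log n$.*

**Remark.** A2 covers clipped ReLU and tanh with the logistic or hinge loss. A3 covers tanh, GELU and the identity with the logistic or squared loss. Independent Gaussian outer layers are covered by A3 after conditioning on them.

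**Lemma 1 (Regularity of an Initial Matrix).** *Under A1, with probability at least $1-Cn^{-2}$:*

*(a) $\|W_0\|+\|\operatorname{sign}W_0\|\le C\sqrt n$;*

*(b) for every $t\ge1$, every row and column has at most $Ct\sqrt n$ entries of modulus at most $t/\sqrt n$;*

*(c) for the split initialization, $\|\operatorname{sign}W_0-W_0\|\le C\sqrt{\tau n\log n}$.*

*Proof.* A matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C(\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ [20, Theorem 4.4.5]. This gives (a). For (b), use Chernoff's bound and a union bound over rows, columns and dyadic $t\le2\sqrt n$. Larger $t$ are trivial.

For independent, centered, bounded entries of variance at most $v$, the matrix Bernstein inequality [21] gives the norm bound $C(\sqrt{nv\log n}+\log n)$ with probability at least $1-n^{-2}$. In (c) we have $v=O(\tau)$. □

## 5 Our Work

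### 5.1 Uniform Linearization of the Sign Function

We write a trained hidden matrix as $W_0+\Delta/\sqrt n$.

**Definition 2 (Linearization Error and Two Norms).** *For $n\times n$ matrices, define*
$$E(\Delta)=\operatorname{sign}\Big(W_0+\frac{\Delta}{\sqrt n}\Big)-\operatorname{sign}W_0-\frac{g\Delta}{\sqrt n},$$
$$\|M\|_{\rm row}=\Big(\frac1n\sum_i\max_jM_{ij}^2\Big)^{1/2},\qquad N(M)=\frac1n\max_{\|h\|_\infty\le1}\max\{\|Mh\|_2,\|M^\top h\|_2\}.$$
*For a set $J$ of rows, $M_J$ denotes $M$ with the other rows set to zero.*

The norm $N$ measures the effect of a matrix on one layer, since $\|Mh/\sqrt n\|_n\le N(M)\|h\|_\infty$. It is monotone on matrices with nonnegative entries. Also, $\|M\|\le n\|M\|_{\rm row}$.

**Lemma 2 (Linearization on a Finite Family).** *Assume A1. Let $r\ge1$ and $1\le B\le4n^{1/6}$. Let $\mathcal F$ be a deterministic family of at most $e^{rn}$ matrices with entries in $[-B,B]$. With probability at least $1-Cn^{-2}$,*
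$$\max_{\Delta\in\mathcal F}N(E(\Delta))\le C\sqrt{Br}\,n^{-1/4}.$$

*Proof.* Fix $\Delta\in\mathcal F$ and $h\in\{\pm1\}^n$. Put $S=\operatorname{sign}(W_0+\Delta/\sqrt n)-\operatorname{sign}W_0$ and $D=B\sqrt n$. By A1,
$$\mathbb ES_{ij}=g\Delta_{ij}/\sqrt n+O(B^2/n).$$
The remainder contributes at most $CB^2/\sqrt n\le C\sqrt B\,n^{-1/4}$ to $N(E(\Delta))$.

The entries $S_{ij}$ are independent and bounded by 2. They vanish unless $|(W_0)_{ij}|\le B/\sqrt n$. Therefore
$$Y_i=\sum_j(S_{ij}-\mathbb ES_{ij})h_j$$
has variance at most $CD$.

Let $I_i$ indicate that row $i$ satisfies Lemma 1(b) with $t=B$. Then $|Y_i|I_i\le CD$. Bernstein's inequality is sub-Gaussian in this range, so
$$\mathbb P(|Y_i|I_i>y)\le2e^{-y^2/(CD)}\qquad\text{for all }y>0.$$
Hence $\mathbb E\exp(Y_i^2I_i/(C_1D))\le2$ for some constant $C_1$. The rows are independent, which gives
$$\mathbb P\Big(\sum_iY_i^2I_i>4C_1Drn\Big)\le2^ne^{-4rn}.$$

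A union bound over the at most $2^ne^{rn}$ pairs $(h,\Delta)$ leaves a failure probability at most $e^{-n}$. On the event of Lemma 1 all $I_i$ equal one, and so $\|Y\|_2/n\le C\sqrt{Br}\,n^{-1/4}$. Convexity extends this to $\|h\|_\infty\le1$. The same argument applies to columns. □

**Theorem 1 (Uniform Linearization).** *Assume A1. Let $r\ge\log n$ and $1\le B\le n^{1/6}$. Let $\mathcal N$ be a deterministic family of at most $e^{rn}$ matrices. With probability at least $1-Cn^{-2}$, the following holds. For every matrix $\Delta$, every $\Delta'\in\mathcal N$, and every set $J$ of rows on which both have entries in $[-B,B]$,*
$$N(E(\Delta)_J)\le C\big(\sqrt{Br}\,n^{-1/4}+\|\Delta-\Delta'\|_{\rm row}\big),\qquad \|E(\Delta)_J\|\le CB\sqrt n .$$

*Proof.* For $i\in J$, let $b_i$ be $\max_j|\Delta_{ij}-\Delta'_{ij}|$ rounded up to a multiple of $1/n$. Put $b_i=0$ for $i\notin J$. Then
$$\Delta^\pm=\Delta'_J\pm b\mathbf 1^\top$$
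satisfy $\Delta^-\le\Delta_J\le\Delta^+$ entrywise, and their entries are bounded by $4B$. All possible $\Delta^\pm$ form a deterministic family of size at most $2e^{rn}2^n(3Bn+1)^n\le e^{Crn}$. We apply Lemma 2 to this family.

Since the sign function is nondecreasing, we have entrywise
$$0\le\operatorname{sign}\Big(W_0+\frac{\Delta_J}{\sqrt n}\Big)-\operatorname{sign}\Big(W_0+\frac{\Delta^-}{\sqrt n}\Big)\le E(\Delta^+)-E(\Delta^-)+\frac{2g\,b\mathbf 1^\top}{\sqrt n}.$$
Also $0\le\Delta_J-\Delta^-\le2b\mathbf 1^\top$ and $N(b\mathbf 1^\top)\le\sqrt n\|b\|_n$. As $E(\Delta)_J=E(\Delta_J)$, monotonicity of $N$ yields
$$N(E(\Delta)_J)\le2N(E(\Delta^-))+N(E(\Delta^+))+4g\|b\|_n.$$
This proves the first bound, because $\|b\|_n\le\|\Delta-\Delta'\|_{\rm row}+1/n$.

By Lemma 1(b), every row and column of $E(\Delta)_J$ has $\ell_1$ norm at most $CB\sqrt n$. This proves the second bound. □

**Why is a complexity restriction necessary?** Let $\Delta_{ij}=-2\sqrt n(W_0)_{ij}$ when $0<(W_0)_{ij}\le n^{-1/2}$, and let $\Delta_{ij}=0$ otherwise. Its entries are bounded by 2, and $N(\Delta/\sqrt n)=O(n^{-1/2})$ with high probability. Yet it flips order $\sqrt n$ signs per row, all in the same direction. Thus $N(E(\Delta))$ is of order one.

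**Can the exponent $1/4$ be improved?** No. For the single matrix $\Delta=\mathbf 1\mathbf 1^\top$, the coordinates of $E(\Delta)\mathbf 1$ are independent affine functions of binomial variables, with variance of order $\sqrt n$.

### 5.2 Lossless Rounding after Many Steps

We next show that training produces updates of low complexity, even when the number of steps is much larger than the width.

**Lemma 3 (Sampling).** *Suppose that $\Delta$ is a convex combination of matrices $Z$ with $\|Z\|_{\rm row}\le M$. For every $m\ge1$, some $m$ of them, with repetition allowed, satisfy*
$$\Big\|\Delta-\frac1m\sum_{s=1}^mZ_s\Big\|_{\rm row}\le CM\sqrt{\frac{\log n}{m}}.$$

*Proof.* Draw the $Z_s$ independently according to the convex weights. For each row $i$, symmetrize and apply the maximal inequality for $n$ Rademacher sums. This gives
$$\mathbb E\max_j\Big|\Delta_{ij}-\frac1m\sum_s(Z_s)_{ij}\Big|^2\le\frac{C\log n}{m}\,\mathbb E\max_j(Z_1)_{ij}^2 .$$
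Average over $i$ and take an outcome that does not exceed the mean. □

**Theorem 2 (Lossless Sign Rounding with Bounded Activations).** *Use the split initialization. Put $\kappa=1/10$ for SGD and $\kappa=1/14$ for Adam. With probability at least $1-1/n$ over the initial hidden matrices, every training run satisfying A2 obeys*
$$\sup_x\big|f(x;\operatorname{sign}W)-f(x;W)\big|\le C\big(A(1+T)\big)^c\,n^{-\kappa}\log n .$$
*The constants $C,c$ depend only on $L$ and on the Adam parameters.*

*Proof.* We work on the event of Lemma 1 for every layer. The letter $P$ denotes a bound of the form $C(A(1+T))^c$, which may increase from line to line.

*Step 1: norms.* Throughout training, $\|a\|_n$, $\|\delta^l\|_n$, $\|G^l\|_{\rm row}$, $\|\Delta^l\|_{\rm row}$ and $\|W^l\|/\sqrt n$ are at most $P$.

For SGD, $\|\delta^L\|_n\le\|a\|_n\le1+TA$. Suppose that $\|\delta^l\|_n\le P$ at all steps. Then $\|G^l\|_{\rm row}\le PA$ and $\|\Delta^l\|_{\rm row}\le TPA$. Consequently $\|W^l\|/\sqrt n\le C+TPA$, which bounds $\delta^{l-1}$. Downward induction on $l$ proves the claim.

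For Adam, write an entry of the update at step $k$ as $\Phi_k(y_0,y_1,\dots)$, where $y_s$ is the gradient entry $s$ steps earlier. The coefficient of $y_s$ in $\hat m$ is at most $\beta_1^s$. The coefficient of $y_s^2$ in $\hat v$ lies between $(1-\beta_2)\beta_2^s$ and $\beta_2^s$. Cauchy–Schwarz gives $|\hat m|\le C\sqrt{\hat v}$. Since $\sqrt{\hat v}$ is a weighted Euclidean norm and $\epsilon_0>0$,
$$|\Phi_k|\le C,\qquad|\Phi_k(y)-\Phi_k(y')|\le C\sum_s\beta_2^{s/2}|y_s-y'_s|. \tag{2}$$
Thus the entries of $\Delta^l$, and the changes in the entries of $a$, are at most $CT$. The claim follows again.

If the resulting bound $P$ exceeds $n$, the theorem is trivial, because both outputs are at most $A\|a\|_n$. We may therefore assume that $A$, $T$ and $(1+T)\|\delta^l\|_n$ are at most $n$.

*Step 2: complexity.* Put $m=\lceil n^{2\kappa}\rceil$. Let $\mathcal N_m$ consist of all matrices $m^{-1}\sum_{s\le m}u_sv_s^\top$ whose factors have entries in $n^{-4}\mathbb Z\cap[-n^2,n^2]$. Then
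$$\log|\mathcal N_m|\le Cmn\log n .$$
For SGD, $\Delta^l$ is a convex combination of matrices $t\,\delta^l(h^{l-1})^\top$ with $|t|\le T$. Apply Lemma 3 and round the factors. We obtain $\Delta'\in\mathcal N_m$ with
$$\|\Delta^l-\Delta'\|_{\rm row}\le Pn^{-\kappa}\sqrt{\log n}. \tag{3}$$

For Adam, first use Lemma 3 to replace $\Delta^l$ by an average of $m$ matrices $-T\Phi_k(G^l_k,G^l_{k-1},\dots)$. In each, set all but the most recent $R=\lceil C\log n\rceil$ gradients to zero. By (2), this costs at most $P/n$ in the row norm. Next approximate each remaining gradient by a member of $\mathcal N_m$, using Lemma 3 and (2). Finally round $T$ to a multiple of $1/n$.

This proves (3) with $\Delta'$ in a deterministic family of size at most $(n^2+1)(e^n|\mathcal N_m|^R)^m$. The factor $e^n$ counts the choices of $k$.

Now apply Theorem 1 with $B=n^\kappa$. We may take $r=Cm\log n$ for SGD and $r=Cm^2\log^2n$ for Adam. In both cases the choice of $\kappa$ gives
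$$\sqrt{Br}\,n^{-1/4}\le Cn^{-\kappa}\log n.$$
Let $J$ be the set of rows on which $\Delta^l$ and $\Delta'$ are bounded by $B$. Theorem 1 and Markov's inequality give
$$N(E(\Delta^l)_J)\le Pn^{-\kappa}\log n,\qquad|J^c|\le Pn^{1-2\kappa}. \tag{4}$$
The families do not depend on the run, so (4) holds for all runs on one event.

*Step 3: the forward pass.* Let $\hat h^l$ be the activations of the rounded network, and put $e_l=\|\hat h^l-h^l\|_n$. Then $e_0=0$. Since $g=1$,
$$(\operatorname{sign}W^l)\hat h^{l-1}-W^lh^{l-1}=E(\Delta^l)\hat h^{l-1}+(\operatorname{sign}W_0^l-W_0^l)\hat h^{l-1}+W^l(\hat h^{l-1}-h^{l-1}).$$
On $J$, use this identity with (4), Lemma 1(c) and the Lipschitz property of $\phi$. On $J^c$, each activation changes by at most $2A$. Hence
$$e_l\le Pn^{-\kappa}\log n+CAn^{-1/8}\sqrt{\log n}+Pe_{l-1}+2A\sqrt{|J^c|/n}.$$
Iterating gives $e_L\le Pn^{-\kappa}\log n$. The outputs differ by at most $\|a\|_ne_L$, for every input $x$. □

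**Significance.** One draw of the initialization works for all datasets, all batch orders and all stopping times. These may even be chosen after seeing the weights. For fixed $A$, the error vanishes as long as $T\le n^{\kappa/(2c)}$. Neither convexity nor convergence of training is needed.

**Implications.** The rounded and unrounded networks have asymptotically equal risk under every test distribution and every fixed Lipschitz loss. If the outer layers are frozen at $\pm1$ values, then every weight of the final network is binary. For ReLU, the theorem applies with $A\ge1$ any bound on the activations met during training, provided both networks are clipped at $A$ at test time.

**Corollary 1 (Performance of `ASkewSGD`).** *After Step 2 of Algorithm 1, freeze the outer layers and run `ASkewSGD` with tolerances $\varepsilon_k\le\varepsilon_*<1$. Suppose that every coordinate step is shorter than $\sqrt{1-\varepsilon_*}$. Then the signs of its weights remain $\operatorname{sign}W$. Under A2, its quantized network therefore satisfies the bound of Theorem 2.*

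*Proof.* This is the confinement argument of [1, Lemmas 3 and 4]. If $|w|<\sqrt{1-\varepsilon_k}$, both branches of the update move $w$ away from zero. Otherwise $|w|\ge\sqrt{1-\varepsilon_*}$, and the step is too short to change its sign. □

### 5.3 The Effect of Rounding under General Initializations

Theorem 1 replaces $\operatorname{sign}W$ by $\operatorname{sign}W_0+g(W-W_0)$. It remains to understand the dependence between $\operatorname{sign}W_0$ and the training run.

**Definition 3 (Program).** *A program takes matrices $X^1,\dots,X^q\in\mathbb R^{n\times n}$ and finitely many deterministic vectors with entries of modulus at most $\log n$. It executes a list of instructions that does not depend on $n$. Each instruction creates a vector from earlier ones in one of three ways:*

- *(M) multiplication by $X^s/\sqrt n$ or its transpose;*
- *(E) entrywise application of a $C^4$ function whose derivatives of orders 0 to 4 grow at most polynomially;*
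- *(A) averaging, $v\mapsto(n^{-1}\sum_iv_i)\mathbf 1$.*

*Its output $F$ is the average of the last vector.*

Under A3, training followed by a forward pass is a program in $W_0^1,\dots,W_0^L$. Indeed, each update adds to $W^lv/\sqrt n$ a bounded number of terms proportional to $\chi\,\delta^l\langle h^{l-1},v\rangle/n$. The transpose is treated in the same way.

**Lemma 4 (Delocalization and Invariance).** *Let the tuples $X_{ij}=(X^1_{ij},\dots,X^q_{ij})$ be i.i.d., symmetric and uniformly sub-Gaussian, with covariance $\Sigma$. Then:*

*(a) every vector of the program has sup norm $\tilde O(1)$;*

*(b) $F=\mu_n+\tilde O(n^{-1/4})$, where $\mu_n$ is deterministic and depends on the law only through $\Sigma$.*

*Proof.* (a) We prove the bound for all independent, centered, uniformly sub-Gaussian tuples, with failure probability smaller than any power of $n$. The proof is by induction on the instructions. Only (M) needs an argument.

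Consider coordinate $i$ of $X^sv/\sqrt n$. Run the program again with row $i$ of every matrix set to zero, and mark its vectors by primes. The induction hypothesis applies to both runs. We claim that corresponding earlier vectors differ by at most a power of $\log n$ in $\ell_2$.

Instructions (E) and (A) preserve this property. In an earlier multiplication with input $u$, the difference $u-u'$ is multiplied by a matrix of bounded norm. The deleted row adds a term of norm $|(X^tu)_i|/\sqrt n$, or of norm at most $C|u_i|$ for a transpose. The induction hypothesis controls both. This proves the claim.

It follows that
$$\frac{(X^sv)_i}{\sqrt n}=\frac{\langle X^s_{i\cdot},v'\rangle}{\sqrt n}+O(\|v-v'\|_2).$$
The vector $v'$ is independent of row $i$. A sub-Gaussian tail bound shows that the first term is at most $\|v'\|_n\log n$ with the required probability. Take a union bound over $i$. For a transposed instruction, delete a column instead.

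(b) Let $\vartheta$ be a smooth cutoff with bounded derivatives. Choose it to be the identity on $[-\log^cn,\log^cn]$ and bounded by $2\log^cn$. Apply it to the inputs of all (M) and (E) instructions. By (a), for $c$ large enough this changes the output with probability $o(1)$. We work with the modified program.

Below, $Q$ denotes a polynomial in $\log n$ and $\max_s\|X^s\|/\sqrt n$. Differentiate in a unit direction $H$ supported on one tuple $X_{ij}$. Every vector satisfies
$$\|\partial^kv\|_2\le Qn^{-k/2},\qquad1\le k\le4. \tag{5}$$
For (A) this holds because averaging is a contraction. For (E) it follows from the chain rule and $\|u\circ v\|_2\le\|u\|_2\|v\|_2$. For (M), use
$$\partial^k\frac{X\vartheta(v)}{\sqrt n}=\frac{X\,\partial^k\vartheta(v)}{\sqrt n}+\frac{kH\,\partial^{k-1}\vartheta(v)}{\sqrt n}$$
together with $\|Hu\|_2\le\|u\|_\infty$.

By (5), $|\partial^kF|\le Qn^{-(k+1)/2}$. Put $\zeta(t)=t^2/(1+t^2)$. For every constant $\mu$, the fourth derivative of $\zeta(F-\mu)$ is then at most $Qn^{-5/2}$.

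Replace the $n^2$ tuples one at a time by independent Gaussian tuples $Y_{ij}$ of covariance $\Sigma$. By symmetry, the moments agree through order three. Expand around zero in the tuple being replaced. All moments of the tuples and of the normalized matrix norms are bounded, so
$$\big|\mathbb E\zeta(F(X)-\mu)-\mathbb E\zeta(F(Y)-\mu)\big|\le n^{-1/2}\log^Cn .$$

Finally, differentiate once in any direction of unit Frobenius norm. The same recursion gives $\|\partial v\|_2\le Q$ and $|\partial F|\le Qn^{-1/2}$. The Gaussian Poincaré inequality yields $\operatorname{Var}F(Y)\le n^{-1}\log^Cn$. Set $\mu_n=\mathbb EF(Y)$ and apply Markov's inequality to $\zeta(F(X)-\mu_n)$. □

**Theorem 3 (Rounding Law for Smooth Runs of Fixed Length).** *Assume A1 and A3. Let $\Gamma$ be a tuple of standard Gaussian matrices independent of training.*

*(a) The rounded network satisfies*
$$f(x;\operatorname{sign}W)=f\Big(x;\ \rho W_0+g(W-W_0)+\sqrt{1-\rho^2}\,\Gamma\Big)+\tilde O(n^{-1/4}).$$
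*For Gaussian initialization, the weights on the right are*
$$\sqrt{2/\pi}\;W+\sqrt{1-2/\pi}\;\Gamma .$$

*(b) The unrounded output $f(x;W)$ is within $\tilde O(n^{-1/4})$ of the output of the same training procedure started from Gaussian hidden matrices.*

*Proof.* Part (b) is Lemma 4(b).

For (a), put $\bar W=\operatorname{sign}W_0+g(W-W_0)$. Training followed by a forward pass through $\bar W$ is a program in the pairs $(W_0^l,\operatorname{sign}W_0^l)$. By Lemma 4(a), all its vectors have entries $\tilde O(1)$.

Each $\Delta^l$ is therefore a sum of a fixed number $m$ of rank-one matrices whose factors have entries $\tilde O(1)$. It is entrywise within $1/n$ of a member of $\mathcal N_m$. Apply Theorem 1 with $r=C\log n$, with $B$ a power of $\log n$, and with $J$ containing all rows. This gives
$$N(E(\Delta^l))=\tilde O(n^{-1/4}),\qquad\|\operatorname{sign}W^l\|=\tilde O(\sqrt n).$$
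Let $\hat h$ and $\bar h$ be the inputs of layer $l$ under $\operatorname{sign}W$ and $\bar W$. Then
$$(\operatorname{sign}W^l)\hat h-\bar W^l\bar h=(\operatorname{sign}W^l)(\hat h-\bar h)+E(\Delta^l)\bar h .$$
Since $\|\bar h\|_\infty=\tilde O(1)$, induction on $l$ gives
$$f(x;\operatorname{sign}W)=f(x;\bar W)+\tilde O(n^{-1/4}).$$

The pairs $(w,\operatorname{sign}w)$ and $(w,\rho w+\sqrt{1-\rho^2}\,\Gamma_{ij})$ are symmetric and have the same covariance. Apply Lemma 4(b) to the same program with these two laws. □

**Significance.** Deterministic rounding has three separate effects. It multiplies the initial weights by $\rho$, multiplies the learned update by $g$, and adds noise that behaves as if independent. For Gaussian weights the two factors agree by Gaussian integration by parts.

**Corollary 2 (Characterization of Lossless Initializations).** *Assume A1. Then $f(x;\operatorname{sign}W)-f(x;W)\to0$ in probability for every run satisfying A3 if and only if $g=1$ and $\rho\to1$. In particular, no law satisfying A1 that is independent of the width is lossless.*

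*Proof.* Suppose that $g=1$ and $\rho\to1$. The matrices on the right of Theorem 3(a) then differ from $W^l$ by $o(\sqrt n)$ in operator norm, with high probability. Under A3, $\phi$ and $\chi$ grow at most linearly and $\phi'$ is bounded. Induction over the steps therefore bounds $\|W^l\|/\sqrt n$, and all vectors in $\|\cdot\|_n$, by constants on the event of Lemma 1(a). So the outputs differ by $o(1)$.

Conversely, take $L=1$, $\phi(z)=z$, $U=\mathbf 1$, $x=1$ and $\chi=-1$. Make one step with $\eta=1$.

- If $a=0$ initially, only $a$ moves, and it becomes $W_0\mathbf 1/\sqrt n$. By the law of large numbers, the unrounded and rounded outputs are $1+o(1)$ and $\rho+o(1)$.
- If $a=\mathbf 1$ and the outer layers are frozen, then $W=W_0+\mathbf 1\mathbf 1^\top/\sqrt n$. The two outputs are $1+o(1)$ and $g+o(1)$.

Thus both conditions are necessary. Finally, a fixed law of variance one with $\rho=1$ is supported on $\{\pm1\}$, which contradicts $g>0$. □

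**Implications.** The split initialization satisfies both conditions. By Theorem 3(b), it also leaves the learned function asymptotically unchanged. Under A3, the network returned by Algorithm 1 thus matches the usual Gaussian-initialized full-precision network.

### 5.4 Comparison with `BinaryConnect`

`BinaryConnect` evaluates all gradients at the signs of latent hidden matrices $\tilde W$. We give these matrices the stepsize $n\eta_k/g$ and the outer layers the stepsize $n\eta_k$.

**Theorem 4 (`BinaryConnect` Follows Full-Precision SGD).** *Assume A1 and A3, and let $\phi$ be bounded. The output of the `BinaryConnect` network is within $\tilde O(n^{-1/4})$ of that of full-precision SGD started from $\operatorname{sign}W_0$. The same holds for full-precision SGD started from Gaussian hidden matrices.*

*Proof.* The second statement follows from the first by Lemma 4(b).

For the first, write a hidden matrix of the SGD run as $\bar W=\operatorname{sign}W_0+\bar\Delta/\sqrt n$. Write the latent matrix as $\tilde W=W_0+\tilde\Delta/\sqrt n$. By Lemma 4(a), every vector $v$ of the SGD run has entries $\tilde O(1)$. We show by induction over the computation that its counterpart satisfies
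$$\|\tilde v-v\|_n=\tilde O(n^{-1/4}).$$
Linear combinations, scalar multiples, normalized inner products, $\phi$ and $\chi$ preserve this estimate. So does the backward nonlinearity, since
$$\|\phi'(\tilde z)\circ\tilde v-\phi'(z)\circ v\|_n\le C\|\tilde v-v\|_n+C\|v\|_\infty\|\tilde z-z\|_n .$$

It remains to treat matrix multiplication. Expanding the finitely many earlier rank-one updates gives
$$\|g\tilde\Delta-\bar\Delta\|=\tilde O(n^{3/4}).$$
Let $J$ consist of the rows where every earlier backward vector of this layer is within 1 of its SGD counterpart. Put $b_i=1+\max_j|\tilde\Delta_{ij}|$. The induction hypothesis and the boundedness of $\phi$ imply
$$\max_{i\in J}b_i=\tilde O(1),\qquad|J^c|\le\sum_{i\notin J}b_i^2=\tilde O(\sqrt n).$$

Write $E=E(\tilde\Delta)$. As in the proof of Theorem 3, Theorem 1 gives $N(E_J)=\tilde O(n^{-1/4})$ and $\|E_J\|=\tilde O(\sqrt n)$.

For the other rows, use Lemma 1(b). Row $i$ of $E$ has $\ell_1$ norm at most $Cb_i\sqrt n$ and squared $\ell_2$ norm at most $C(b_i\sqrt n+b_i^2)$. The second bound gives $\|E_{J^c}\|=\tilde O(\sqrt n)$. Therefore
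$$N(E_{J^c})\le\frac Cn\Big(n\sum_{i\notin J}b_i^2\Big)^{1/2}+\frac{\|E_{J^c}\|\sqrt{|J^c|}}{n}=\tilde O(n^{-1/4}).$$
It follows that $N(E)=\tilde O(n^{-1/4})$ and $\|\operatorname{sign}\tilde W\|=\tilde O(\sqrt n)$. Finally,
$$(\operatorname{sign}\tilde W)\tilde v-\bar Wv=(\operatorname{sign}\tilde W)(\tilde v-v)+\frac{(g\tilde\Delta-\bar\Delta)v}{\sqrt n}+Ev .$$
After division by $\sqrt n$, each term is $\tilde O(n^{-1/4})$ in $\|\cdot\|_n$. The same holds for the transposes, which completes the induction. □

## 6 Worked Examples

We have run no experiments. The following two calculations use Gaussian initialization, so $\rho=\sqrt{2/\pi}$. They exhibit both behaviours reported in [1], but do not predict its finite-width accuracies.

**Rounding can preserve decisions.** Let $\phi(z)=z$ and assume A3. Expand the right side of Theorem 3(a). Each term containing noise is a multiple of $\langle u,\Gamma^lv\rangle/n^{3/2}$. Here $u$ and $v$ are independent of $\Gamma^l$, and $\|u\|_n,\|v\|_n=\tilde O(1)$. Such a term is $\tilde O(n^{-1/2})$. Hence
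$$f(x;\operatorname{sign}W)=(2/\pi)^{L/2}f(x;W)+\tilde O(n^{-1/4}).$$
A prediction whose margin is bounded away from zero survives rounding.

**Rounding can move the decision boundary.** Let $L=1$, $\phi=\sin$ and $U=\mathbf 1$, with $a=0$ initially. Write $t=\sin x$. Make one step on the loss $-yf$, using two examples with $t_1=1$ and $t_2=1/2$. Only $a$ moves, and
$$a_i=c_1\sin\xi_i+c_2\sin(\xi_i/2),\qquad\xi_i=(W_0\mathbf 1)_i/\sqrt n .$$
Choose the real labels so that $c_1=e^{1/2}$ and $c_2=-2e^{1/8}\cosh(1/4)$.

For standard Gaussian variables $\xi,\xi'$ of correlation $\lambda$,
$$\mathbb E\sin(t\xi')\sin(t_j\xi)=e^{-(t^2+t_j^2)/2}\sinh(\lambda tt_j).$$
The central limit theorem and the law of large numbers give the limiting output
$$2e^{-t^2/2}\sinh(\lambda t/2)\big(\cosh(\lambda t/2)-\cosh(1/4)\big),$$
with $\lambda=1$ before rounding and $\lambda=\rho$ afterwards. Every input with $1/2<t<1/(2\rho)$ changes its predicted label. Under the split initialization, Corollary 2 shows that the boundary stays at $t=1/2$.

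## 7 Conclusion

In the regime studied here, the effect of sign rounding is governed by two features of the initialization: its density at zero and its correlation with its own sign. The split initialization makes both correct. Ordinary training followed by rounding then reaches the nearest binary hidden weights with asymptotically the same performance, which is the goal posed in [1]. For smooth runs of fixed length with bounded activations, `BinaryConnect` achieves the same limit from every initialization satisfying A1.

The results require the width to be large relative to the sum of the stepsizes, so that a typical weight moves little. They do not cover training that rewrites most weights, or the rounding of trained outer layers or activations. We do not claim that the exponents in Theorem 2 are optimal.
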